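# Boltzmann Sampling with Symmetric Log-Concave Couplings Cannot Produce U-Shaped Success Probability Histograms

Claude

*Autonomous unpublished manuscript*

*Abstract.* Annealing methods are often compared through the histogram, over random Ising instances, of the probability $p$ that one run returns a ground state. We ask whether a Boltzmann sampler can make this histogram U-shaped. Suppose that all instances share one temperature and that the couplings have a log-concave density invariant under sign changes, as independent centered normal or uniform couplings do. Then the answer is no, on every graph, at every temperature and in every large system limit. The reason is the inequality $\log E(1/p)\le\psi(1)-\psi(Ep^2)$, where $\psi$ is the digamma function. Under the same assumptions, we bound the fraction of instances never solved in terms of the fraction always solved. This gives a finite sample test of Boltzmann sampling that requires no knowledge of the temperature. Both the sampler and the coupling distribution matter. With normal couplings and suitably chosen parameters, the equilibrium SSSV rotor model on Chimera graphs and the transverse field Gibbs state on certain trees have U-shaped limits. With $\pm1$ couplings, Boltzmann sampling on suitable planar graphs approximates every beta distribution.

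*Key words and phrases:* Quantum annealing, Boltzmann distribution, Ising model, ground state success probability, log-concavity, U-shape, Poisson–Dirichlet distribution.

## 1. INTRODUCTION

A standard annealing experiment draws many random Ising instances, runs a device or an algorithm repeatedly on each, and plots a histogram of the frequencies of finding a ground state. Boixo et al. (2014) observed bimodal histograms for a D-Wave device and for simulated quantum annealing (SQA), and unimodal histograms for simulated annealing (SA). Shin et al. (2014) reproduced the bimodality with a classical rotor model, known as the SSSV model. Wang, Wu and Zou (2016) examined these shapes with the dip test of Hartigan and Hartigan (1985). Their tests supported a U-shape for SQA and SSSV and unimodality for SA, and they posed the origin of the difference as an open problem.

Several explanations and related findings are available. Smolin and Smith (2014) attributed bimodality to nearly deterministic dynamics, and unimodality to thermal randomness. Mehta et al. (2022) related histogram shapes to distributions of quantum spectral gaps through the Landau–Zener formula. Steiger, Rønnow and Troyer (2015) found numerically that the expected number of runs $1/p$ has much heavier tails for SQA than for SA. Wang, Wu and Liu (2023) proved a lower bound on the success probability of quantum annealing for a given instance. For Boltzmann sampling, Albash, Martin-Mayor and Hen (2017) studied the decay of the success probability with system size. Its limiting distribution is known for the random energy model (Ruelle, 1987, and Derrida and Flyvbjerg, 1987). We know of no earlier theorem that restricts its shape on a general graph.

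This paper asks the following question. *If the graph, its size and the temperature may be chosen freely, can thermal equilibrium produce a U-shape?* Thermal randomness alone does not settle the matter. A cold Boltzmann sampler almost always succeeds on an instance with an isolated ground state, and it may almost always fail on an instance with many low excited states. The issue is whether one random ensemble can contain many instances of both kinds.

We prove that it cannot when the couplings have a sign symmetric log-concave density and the temperature is common to all instances. Under these assumptions, Theorem 1 bounds $E(1/p)$ by a universal function of $Ep^2$, which excludes every U-shaped limit. Theorem 2 relates the two ends of the histogram, with a bound that is sharp when interactions of arbitrary order are allowed. Theorem 3 turns this relation into a test. Theorems 4 and 5 give examples in which U-shapes appear once the sampler is changed or the couplings are made discrete. In particular, our bounds do not apply to the $\pm1$ experiments analyzed by Wang, Wu and Zou (2016), or to SA out of equilibrium.

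The main tool is Prékopa's (1973) theorem. Caplin and Nalebuff (1991) used it to prove log-concavity of choice probabilities in economics, and our treatment of the energy gap follows their idea. Recent work on spin glasses combines symmetry with log-concavity of the disorder given a sampled configuration, in order to study free energies and overlaps; see Aronow et al. (2026), Boursier et al. (2026) and the references therein. Our contribution is to apply these ingredients jointly in the couplings and the temperature, and to the expected number of states above a given weight. Together, the two applications control the weight of the ground state itself.

Section 2 introduces the models. Section 3 presents the results for Boltzmann sampling, and Section 4 presents the examples with U-shapes. Section 5 lists open problems. The proofs are collected in the Appendix.

## 2. A BRIEF BACKGROUND

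### 2.1 Random Ising Models

Let $\mathcal E$ be a collection of subsets of $\{1,\dots,b\}$, at least one of which is nonempty. An instance is a vector $J=(J_e)_{e\in\mathcal E}$, and it assigns to $\mathbf s\in\{-1,1\}^b$ the energy

$$
\mathbf H(\mathbf s)=-\sum_{e\in\mathcal E}J_e\prod_{i\in e}s_i. \tag{2.1}
$$

Pairs give the couplings of an Ising model on a graph, singletons give local fields, and larger sets give higher order interactions. We refer to all the $J_e$ as couplings.

CONDITION LC. *The random vector $J$ has a log-concave density that is unchanged when the sign of any one coordinate is reversed.*

Independent centered normal, uniform or Laplace couplings satisfy this condition, whatever their variances.

Some configurations, such as $\mathbf s$ and $-\mathbf s$ on a graph without fields, have equal energy in every instance. We identify them by calling $\sigma=(\prod_{i\in e}s_i)_{e\in\mathcal E}$ the *state* of $\mathbf s$. The states form a group $\Sigma$ under coordinatewise multiplication, with identity $\mathbf 1$ and size $N\ge2$. Every state represents the same number of configurations.

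### 2.2 Equilibrium Samplers

The *Boltzmann sampler* at temperature $T>0$ returns state $\sigma$ with probability

$$
w_\sigma=\frac{e^{X_\sigma}}{\sum_{\sigma'\in\Sigma}e^{X_{\sigma'}}},\qquad X_\sigma=\frac{J\cdot\sigma}{T}.
$$

It describes SA run to equilibrium at its final temperature. Throughout, $T$ does not depend on $J$. Under Condition LC the $X_\sigma$ are almost surely distinct, so the ground state success probability is $p=\max_\sigma w_\sigma$.

We also consider three samplers in equilibrium at a transverse field $\Gamma>0$. They model an annealing process that freezes before the field vanishes, as in Amin (2015).

The *SSSV sampler* on a graph without local fields draws $\theta\in[0,2\pi)^b$ with density proportional to

$$
\exp\Big\{\frac1T\Big(\Gamma\sum_i\sin\theta_i+\sum_{\{i,j\}\in\mathcal E}J_{ij}\cos\theta_i\cos\theta_j\Big)\Big\}
$$

and returns $s_i=\operatorname{sign}(\cos\theta_i)$.

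Next, regard $\mathbf H$ as a diagonal matrix and let $\mathbf H_X=-\sum_i\boldsymbol\sigma_i^x$, where $\boldsymbol\sigma_i^x$ and $\boldsymbol\sigma_i^z$ denote Pauli matrices. The *quantum sampler* and the *SQA sampler* with $\tau$ Trotter slices return $\mathbf s$ with probabilities proportional to

$$
\langle\mathbf s|e^{-(\mathbf H+\Gamma\mathbf H_X)/T}|\mathbf s\rangle
\quad\text{and}\quad
\langle\mathbf s|\big(e^{-\mathbf H/(\tau T)}e^{-\Gamma\mathbf H_X/(\tau T)}\big)^\tau|\mathbf s\rangle,
$$

respectively. The latter is the equilibrium law of one slice in the periodic path-integral model.

### 2.3 Histogram Shapes

We call a distribution on $[0,1]$ *U-shaped* if, for some $c\in(0,1)$, its distribution function $F$ is concave on $[0,c]$, convex on $[c,1]$, and satisfies $0<F(c)<1$. This is the notion of Wang, Wu and Zou (2016), with the added requirement that both arms carry mass. It includes beta distributions with both parameters at most one, and Bernoulli$(r)$ with $0<r<1$.

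In any fixed model $p\ge1/N$, so an exact U-shape is impossible for a trivial reason. Since $N$ is typically exponentially large, a useful restriction must be uniform in the model. We therefore let $\mathcal B$ be the closure, under weak convergence, of the set of distributions of $p$ for the Boltzmann sampler. Here $b$, $\mathcal E$, $T$ and the density in Condition LC all vary freely.

## 3. SHAPE PATTERN ANALYSIS FOR BOLTZMANN SAMPLING

### 3.1 A Universal Bound on Hard Instances

Let $S=-\sum_\sigma w_\sigma\log w_\sigma$ be the entropy. Let $\kappa=E\sum_\sigma w_\sigma^2$ be the probability that two runs on the same random instance return the same state.

THEOREM 1. *Under Condition LC, the Boltzmann sampler at any temperature satisfies*

$$
\log E(1/p)\ \le\ ES\ \le\ \psi(1)-\psi(\kappa)\ \le\ \psi(1)-\psi(Ep^2), \tag{3.1}
$$

*where $\psi$ is the digamma function.*

The pointwise bound $\log(1/p)\le S$ gives only $E\log(1/p)\le ES$. The first inequality in (3.1) moves the expectation inside the logarithm, and so controls rare hard instances. The two outer terms depend on the histogram alone. For example, $Ep^2\ge1/2$ forces $E(1/p)\le4$, however large the system is.

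COROLLARY 1. *If $\mu\in\mathcal B$ is not the point mass at zero, then*

$$
\int u^{-1}\,\mu(du)\le\exp\Big\{\psi(1)-\psi\Big(\int u^2\,\mu(du)\Big)\Big\}<\infty,
$$

*and $\mu([0,\varepsilon])=o(\varepsilon)$ as $\varepsilon\to0$. Consequently, every U-shaped distribution is at positive Kolmogorov distance from $\mathcal B$.*

Thus a limiting histogram in $\mathcal B$ can pile up at zero only by collapsing to zero entirely.

### 3.2 Easy Instances versus Hard Instances

A pile-up at one is possible, and it restricts the hard instances further. Let $\Delta$ be the difference between the two lowest state energies. Let $\mathcal N(y)$ be the number of states with energy at most $y$ above the minimum. For a distribution $\mu$ on $[0,1]$, define

$$
a(\mu)=\liminf_{\varepsilon\downarrow0}\frac{\log\mu((1-\varepsilon,1])}{\log\varepsilon}\in[0,\infty].
$$

A density of order $(1-u)^{a-1}$ near one has $a(\mu)=a$.

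THEOREM 2. (a) *Under Condition LC, the limit $\alpha=\lim_{y\downarrow0}P(\Delta<Ty)/y$ exists in $(0,\infty)$, and for all $y\ge0$,*

$$
P(\Delta\ge Ty)\le e^{-\alpha y},\qquad E\mathcal N(Ty)\le e^{\alpha y}. \tag{3.2}
$$

*Moreover, the Boltzmann sampler satisfies*

$$
P\Big(\frac p{1-p}\ge x\Big)\le x^{-\alpha}\ \text{ for } x\ge1,
\qquad
E(1/p)\le\frac1{1-\alpha}\ \text{ if }\alpha<1. \tag{3.3}
$$

(b) *If $\mu\in\mathcal B$ and $a(\mu)<1$, then*

$$
\int u^{-1}\,\mu(du)\le\frac1{1-a(\mu)}. \tag{3.4}
$$

*For each value of $a(\mu)$ in $(0,1)$, equality is attained by a limit of models with normal couplings and interactions of all orders.*

A single constant, the density of the gap at zero, appears in both parts of (3.2). If large gaps are common, this constant is small, and then low excited states are scarce throughout the ensemble. In particular, the only member of $\mathcal B$ with an atom at one is the point mass at one.

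### 3.3 A Statistical Test

Draw $n$ independent instances, and perform $m\ge3$ conditionally independent runs on each. The probabilities that an instance is never solved and always solved are $q_0=E(1-p)^m$ and $q_m=Ep^m$. Define the decreasing function

$$
g_m(q)=\frac{\log(1/q)}{e\,(m-1)\log\{(m-1)q\}},\qquad \frac1{m-1}<q\le1.
$$

The numbers of instances never solved and always solved are binomial. Let $L_0$ and $L_m$ be the resulting one-sided lower confidence limits of Clopper and Pearson (1934) for $q_0$ and $q_m$, each with coverage at least $1-\delta/2$.

THEOREM 3. *Assume Condition LC. For the Boltzmann sampler at any temperature,*

$$
q_m>\frac1{m-1}\quad\text{implies}\quad q_0\le g_m(q_m). \tag{3.5}
$$

*The test that rejects Boltzmann sampling when $L_m>1/(m-1)$ and $L_0>g_m(L_m)$ has level at most $\delta$ for every $n$. As $n\to\infty$, its power tends to one against any fixed sampler that violates* (3.5).

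For example, take $m=1000$. If a Boltzmann sampler always solves at least 5% of the instances, then it never solves fewer than 0.03% of them; that is, $q_m\ge0.05$ implies $q_0<0.0003$. Since $g_4(1/2)<0.21$, four runs per instance suffice to detect a histogram close to Bernoulli$(1/2)$.

The comparisons in Wang, Wu and Zou (2016) test a device against a simulated method with specified parameters. Theorem 3 tests against Boltzmann sampling at all temperatures simultaneously, with no simulation.

## 4. SOURCES OF U-SHAPE PATTERNS

### 4.1 Other Samplers

All models in the next theorem satisfy Condition LC. By Corollary 1, no choice of temperatures would give the stated limits for the Boltzmann sampler.

THEOREM 4. *Let $0<r<1$.*

(a) *Put independent standard normal couplings, and no local fields, on the Chimera graph with $k\times k$ cells. There are $\Gamma_k\to0$ and $T_k\to0$ for which the success probability of the SSSV sampler converges in distribution to* Bernoulli$(r)$.

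(b) *There are Ising models on trees, with independent centered normal couplings and fields of unequal variances, and parameters $\Gamma_k,T_k$ for which the success probability of the quantum sampler converges in distribution to* Bernoulli$(r)$. *The same holds for the SQA sampler with sufficiently many slices $\tau_k$.*

(c) *On a star with $k$ leaves, let the edge couplings and the fields at the leaves be independent standard normal. Draw a Boltzmann sample at $T=1$, and apply one zero temperature Metropolis sweep that visits the center last. As $k\to\infty$, the success probability converges in distribution to* Bernoulli$(r_0)$ *for some $r_0\in(1/2,1)$.*

In each case, the output nearly optimizes an effective energy that differs from (2.1), and success depends on whether the two optimizers agree. The reordering of low energy states by a transverse field is familiar from Amin and Choi (2009) and Altshuler, Krovi and Roland (2010). Part (c) is a simple form of the temperature chaos of Bray and Moore (1987).

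Part (c) also shows that Corollary 1 cannot extend to all SA schedules. The samplers in (a) and (c) are classical, so rejection by our test does not certify quantum behavior.

### 4.2 Discrete Couplings

With $\pm1$ couplings, ground states may be degenerate, and $p$ denotes their total Boltzmann probability.

THEOREM 5. *Let $\mu$ be any beta distribution, or* Bernoulli$(r)$ *with $0<r<1$. There are planar graphs and temperatures such that, with independent uniform $\pm1$ couplings and no local fields, the success probability of the Boltzmann sampler converges in distribution to $\mu$.*

Hence sign symmetry alone is not enough for Corollary 1. In a $\pm1$ experiment, an argument from a U-shaped histogram against Boltzmann sampling must use further information, such as the particular graph. With couplings uniform on $[-1,1]$, it need not.

## 5. CONCLUDING REMARKS

For sign symmetric log-concave couplings, a U-shaped histogram is incompatible with Boltzmann sampling at a common temperature, and the incompatibility can be tested with two counts. We have not shown that Boltzmann histograms are unimodal.

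Several problems remain. We do not know the best bound on $E(1/p)$ in terms of $\kappa$. A natural candidate is $E(1/p)\le1/\kappa$, which is an equality for the limits that attain (3.4). The graphs in Theorem 5 contain long paths, so it remains possible that a version of Corollary 1 holds for $\pm1$ couplings on full Chimera graphs. Finally, parts (a) and (b) of Theorem 4 concern equilibrium at very low temperatures. It would be valuable to obtain limit laws for SSSV and SQA along complete schedules with realistic numbers of sweeps.

## APPENDIX: PROOFS

Condition LC is preserved by scaling, so in proving inequalities under it we take $T=1$. We use two facts.

First, Prékopa's (1973) theorem states that if $f(x,y)\ge0$ is jointly log-concave, then $\int f(x,y)\,dx$ is log-concave in $y$. Under Condition LC, it follows that $Ef(J,y)$ is log-concave in $y$ for every such $f$. In particular, $P(D(J)\ge y)$ is log-concave in $y$ whenever $D$ is concave.

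Second, multiplying $J$ coordinatewise by $\sigma\in\Sigma$ preserves its law and replaces $X_{\sigma'}$ by $X_{\sigma\sigma'}$. Hence, for any nonnegative $f$ that is symmetric in its last $N-1$ arguments,

$$
E\sum_\sigma f\big(X_\sigma,(X_{\sigma'})_{\sigma'\ne\sigma}\big)=N\,Ef\big(X_{\mathbf 1},(X_{\sigma'})_{\sigma'\ne\mathbf 1}\big). \tag{A.1}
$$

### A.1 Proof of Theorem 1

*The first inequality.* For $t\ge0$, define

$$
F_t(J)=\max_v\Big\{\sum_\sigma v_\sigma X_\sigma-t\sum_\sigma v_\sigma\log v_\sigma\Big\},
$$

where $v$ ranges over probability vectors on $\Sigma$. As a maximum of linear functions, $F_t(J)$ is jointly convex in $(J,t)$. We have $F_0=\max_\sigma X_\sigma$, and $F_t=t\log\sum_\sigma e^{X_\sigma/t}$ for $t>0$. By (A.1),

$$
R(t):=E\,e^{F_1-F_t}=E\sum_\sigma e^{X_\sigma-F_t}=N\,E\,e^{X_{\mathbf 1}-F_t}.
$$

Prékopa's theorem shows that $R$ is log-concave on $[0,\infty)$. Also $R(0)=E(1/p)$ and $R(1)=1$.

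For $t>0$, the derivative $\partial_tF_t$ is the entropy at temperature $t$, which lies in $[0,\log N]$. Since $e^{F_1-F_t}\le N$, we may differentiate under the expectation to get $R'(1)=-ES$. The concave function $\log R$ lies below its tangent at $t=1$. Evaluating at $t=0$ gives $\log E(1/p)\le ES$.

*The second inequality.* We use a sign change argument in the manner of Karlin and Novikoff (1963). For $0<u<1$, let $\nu(u)=E\,\#\{\sigma:w_\sigma\ge u\}$. By (A.1),

$$
\nu(u)=N\,P\Big(X_{\mathbf 1}-\log\sum_{\sigma\ne\mathbf 1}e^{X_\sigma}\ge\log\frac u{1-u}\Big).
$$

The random variable here is a concave function of $J$. Hence $\log\nu$ is concave as a function of $\log\{u/(1-u)\}$.

Note that $0<\kappa<1$. Let $B\sim\mathrm{Beta}(\kappa,1-\kappa)$, with normalizing constant $C$, and put

$$
\nu_*(u)=E\big[B^{-1};B\ge u\big]=C\int_u^1v^{\kappa-2}(1-v)^{-\kappa}\,dv=\frac C{1-\kappa}\Big(\frac{1-u}u\Big)^{1-\kappa}.
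$$

Set $d=\nu-\nu_*$. For each of the functions $h(u)=u$, $u^2$ and $-u\log u$, Fubini's theorem gives

$$
E\sum_\sigma h(w_\sigma)-E\frac{h(B)}B=\int_0^1h'(u)\,d(u)\,du. \tag{A.2}
$$

The left side vanishes for the first two choices, because $\sum_\sigma w_\sigma=1$ and $EB=\kappa$. Thus $\int_0^1\ell(u)d(u)\,du=0$ for every affine function $\ell$.

As $\log\nu_*$ is affine in $\log\{u/(1-u)\}$, the set $\{d>0\}$ is an interval. We have $d<0$ near zero, since $\nu\le N$ while $\nu_*(u)\to\infty$. Because $d$ integrates to zero, the interval has endpoints $0<u_1<u_2\le1$.

Take $h(u)=-u\log u$, and let $\ell$ be the affine function that agrees with $h'$ at $u_1$ and $u_2$. Since $h'$ is convex, $h'-\ell$ is nonpositive between these points and nonnegative elsewhere. Therefore $(h'-\ell)d\le0$ on $(0,1)$, and (A.2) yields

$$
ES\le E(-\log B)=\psi(1)-\psi(\kappa).
$$

*The third inequality.* This holds because $\kappa\ge Ep^2$ and $\psi$ is increasing. ∎

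### A.2 Proof of Corollary 1

Let $\mu_k\to\mu$ weakly, where each $\mu_k$ comes from a finite model. The second moments converge to a positive limit. The function $1/u$, with value $\infty$ at zero, is nonnegative and lower semicontinuous. Hence $\int u^{-1}d\mu\le\liminf_k\int u^{-1}d\mu_k$, and Theorem 1 gives the stated bound. By dominated convergence,

$$
\mu([0,\varepsilon])\le\varepsilon\int_{[0,\varepsilon]}u^{-1}\,\mu(du)=o(\varepsilon).
$$

A U-shaped distribution is not the point mass at zero, and concavity gives $F(\varepsilon)\ge\varepsilon F(c)/c$ for $\varepsilon\le c$. So it lies outside $\mathcal B$. Its distance from $\mathcal B$ is positive because $\mathcal B$ is weakly closed and convergence in Kolmogorov distance implies weak convergence. ∎

### A.3 Proof of Theorem 2

(a) For real $y$, set

$$
G(y)=N\,P\Big(X_{\mathbf 1}-\max_{\sigma\ne\mathbf 1}X_\sigma\ge-y\Big).
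$$

This function is log-concave by Prékopa's theorem. By (A.1), for $y\ge0$,

$$
G(y)=E\mathcal N(y),\qquad G(-y)=P(\Delta\ge y),\qquad G(0)=1.
$$

As $\Delta>0$ almost surely, $G$ is positive near zero. So $\log G$ has a finite left derivative at zero, and this derivative equals $\alpha$. Concavity gives $G(y)\le e^{\alpha y}$ for all real $y$, which is (3.2). We have $\alpha>0$ because $G(y)\to N\ge2$ as $y\to\infty$.

Since $1-p$ is at least the second largest weight, $p/(1-p)\le e^\Delta$. This proves the first part of (3.3). For the second, write

$$
E(1/p)=E\sum_\sigma e^{X_\sigma-F_0}=\int_0^\infty e^{-y}E\mathcal N(y)\,dy\le\int_0^\infty e^{-(1-\alpha)y}\,dy.
$$

(b) Let $\mu_k\to\mu$ come from finite models with constants $\alpha_k$. For $\varepsilon<1/2$, the portmanteau theorem and (3.3) give

$$
\mu((1-\varepsilon,1])\le\liminf_k\Big(\frac\varepsilon{1-\varepsilon}\Big)^{\alpha_k}.
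$$

Thus $\limsup_k\alpha_k\le a(\mu)$. Now (3.4) follows from (3.3) and lower semicontinuity.

For equality, fix $a\in(0,1)$. Let $\mathcal E$ contain all subsets of $\{1,\dots,b\}$, with independent $N(0,b2^{-b})$ couplings. By orthogonality of the spin products, the $2^b$ energies are independent $N(0,b)$ variables. This is the random energy model. At $T=a/\sqrt{2\log2}$, its ranked weights converge in distribution to the Poisson–Dirichlet law as $b\to\infty$ (Ruelle, 1987, and Talagrand, 2003, Section 1.2). In particular, $p$ converges in distribution to

$$
p_*=\gamma_1^{-1/a}\Big/\sum_{j\ge1}\gamma_j^{-1/a},
$$

where $\gamma_1<\gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$.

The remaining calculations are standard (Pitman and Yor, 1997). Conditioning on $\gamma_1$ gives

$$
E(1/p_*)=1+E\Big[\gamma_1^{1/a}\int_{\gamma_1}^\infty x^{-1/a}\,dx\Big]=1+\frac a{1-a}E\gamma_1=\frac1{1-a}.
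$$

The ratio $U=\gamma_1/\gamma_2$ is uniform and independent of $Q=\sum_{j\ge2}(\gamma_2/\gamma_j)^{1/a}\in[1,\infty)$. Since $p_*/(1-p_*)=U^{-1/a}/Q$, these odds exceed $x\ge1$ with probability $x^{-a}EQ^{-a}$. Hence the law $\mu$ of $p_*$ has $a(\mu)=a$. ∎

### A.4 Proof of Theorem 3

Write $O=p/(1-p)$ and $\alpha'=\min(\alpha,1)$. By (3.3), $P(O\ge x)\le x^{-\alpha'}$ for all $x>0$. Let $V\sim\mathrm{Beta}(m,1)$ be independent of $J$. Then $E\{(1-V)/V\}=1/(m-1)$, and Jensen's inequality gives

$$
q_m=P(V\le p)\le E\Big(\frac{1-V}V\Big)^{\alpha'}\le(m-1)^{-\alpha'}.
$$

If $q_m>1/(m-1)$, it follows that $\alpha\le\log(1/q_m)/\log(m-1)<1$. By (3.3) again,

$$
E(1/O)\le\frac\alpha{1-\alpha}\le\frac{\log(1/q_m)}{\log\{(m-1)q_m\}}.
$$

Also

$$
(1-p)^m=\frac{p(1-p)^{m-1}}O\le\frac{pe^{-(m-1)p}}O\le\frac1{e(m-1)O}.
$$

Taking expectations proves (3.5).

With probability at least $1-\delta$, we have $L_0\le q_0$ and $L_m\le q_m$. On this event, rejection would imply $q_m>1/(m-1)$ and $q_0>g_m(L_m)\ge g_m(q_m)$, contrary to (3.5). The claim about power follows from consistency of $L_0$ and $L_m$ and continuity of $g_m$. ∎

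### A.5 Proof of Theorem 4

**Part (a).** The Chimera graph is connected and has degree at most six. Each cell contains a four-cycle, and edges between cells join only horizontal or vertical neighbors. Let $\pm\mathbf s^*$ be the ground states, and let $\Omega_k=\{\max_e|J_e|>1\}$, so that $P(\Omega_k)\to1$.

For $\Gamma>0$, the modes of the rotor density have $\sin\theta_i\ge0$. Through $x_i=\cos\theta_i$, they correspond to the maximizers on $[-1,1]^b$ of

$$
\Phi_\Gamma(x)=\sum_{\{i,j\}\in\mathcal E}J_{ij}x_ix_j+\Gamma\sum_i\sqrt{1-x_i^2}.
$$

Optimizing one coordinate shows that every maximizer satisfies

$$
x_i=\frac{f_i}{\sqrt{\Gamma^2+f_i^2}},\qquad f_i=\sum_jJ_{ij}x_j. \tag{A.3}
$$

*Step 1.* Fix $\Gamma\in[0,1]$. We claim that, almost surely on $\Omega_k$, all maximizers have nonzero coordinates and share one sign vector up to a global flip.

The function $J\mapsto\max\Phi_\Gamma$ is convex, and hence differentiable almost everywhere. Each maximizer supplies the subgradient $(x_ix_j)_{\{i,j\}\in\mathcal E}$. So almost surely all maximizers have the same edge products. For $\Gamma=0$, this proves the claim, because $\mathbf s^*$ is a maximizer. For $\Gamma>0$, by connectedness it remains to exclude zero coordinates.

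Fix an edge $\{i,j\}$ and all couplings except $J_{ij}$. The maximum $M$ of $\Phi_\Gamma$ on $\{x_i=0\}$ does not depend on $J_{ij}$. Suppose that at $J_{ij}=c$ some global maximizer $x$ has $x_i=0\ne x_j$. Then $\Phi_\Gamma(x)=M$ and $f_i=0$. At any other value $c'$, the same $x$ still has value $M$, but now $f_i=(c'-c)x_j\ne0$. Changing $x_i$ then gives a value above $M$, so no maximizer at $c'$ has $x_i=0$.

Thus at most one value of $J_{ij}$ admits a maximizer with $x_i=0\ne x_j$. By Fubini's theorem and connectedness, almost surely every maximizer either has no zero coordinate or is the zero vector. On $\Omega_k$, choose an edge with $|J_{ij}|>1$, and move from the zero vector to $x_i=\varepsilon$, $x_j=\varepsilon\operatorname{sign}J_{ij}$. The gain is $(|J_{ij}|-\Gamma)\varepsilon^2+O(\varepsilon^4)$, which is positive for small $\varepsilon$. This proves the claim.

*Step 2.* Let $A_\Gamma$ be the event that $\Omega_k$ occurs and every maximizer has sign vector $\pm\mathbf s^*$. Put $r_k(\Gamma)=P(A_\Gamma)$. As $T\to0$, the rotor distribution concentrates on every neighborhood of its set of modes. By Step 1, the success probability converges to the indicator of $A_\Gamma$, almost surely on $\Omega_k$.

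If $\Gamma'\to\Gamma$, maximizers of $\Phi_{\Gamma'}$ can accumulate only at maximizers of $\Phi_\Gamma$. Step 1 and dominated convergence therefore show that $r_k$ is continuous on $[0,1]$. Also $r_k(0)=P(\Omega_k)\to1$.

*Step 3.* We show that $r_k(\Gamma)\to0$ for each fixed $\Gamma\in(0,1]$. Measure couplings in units of $\Gamma$, so that the field equals one. Call a four-cycle with vertices $1,2,3,4$ *misleading* if

$$
J_{12}>10,\qquad J_{23}\in(0.05,0.06),\qquad J_{34},\,-J_{41}\in(0.07,0.08),
$$

and the absolute values of all other couplings at these vertices sum to less than $0.001$.

The four spins can be set to violate only edge $23$ of the cycle. If a configuration violates edge $34$, resetting them in this way lowers the cycle energy by more than $0.02$ and changes the remaining energy by less than $0.002$. Hence $s_3^*s_4^*=1$.

Now let $x$ maximize $\Phi_1$. Comparison with the vector obtained by setting $x_1=x_2=1$ gives

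$$
10(1-x_1x_2)\le2+2(0.06+0.08+0.001).
$$

After a global flip, we may thus assume $x_1,x_2>3/4$. By (A.3), $|x_3|\le|f_3|<0.15$ and $|x_4|\le|f_4|<0.17$. Consequently,

$$
\begin{aligned}
f_3&\ge0.05(0.75)-0.08(0.17)-0.001>0,\\
f_4&\le-0.07(0.75)+0.08(0.15)+0.001<0.
\end{aligned}
$$

So $x_3x_4<0$, and $A_\Gamma$ fails.

Choose one four-cycle in each of at least $k^2/2$ pairwise nonadjacent cells. These cycles are misleading independently, each with probability at least some $c(\Gamma)>0$. Hence $r_k(\Gamma)\le\{1-c(\Gamma)\}^{k^2/2}\to0$.

*Step 4.* For large $k$, let $\Gamma_k>0$ be the smallest solution of $r_k(\Gamma)=r$. It exists and tends to zero by Steps 2 and 3. Choose $T_k<1/k$ so small that the success probability is within $1/k$ of the indicator of $A_{\Gamma_k}$ with probability at least $P(\Omega_k)-1/k$. This proves (a).

**Part (b).** Take a center $0$, neighbors $j=1,\dots,k$, and a partner $j'$ attached to each $j$. With independent standard normal $\xi_j,\eta_j,\zeta_j$ and a constant $K>0$, let

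$$
\mathbf H=-\sum_{j=1}^k(\xi_js_j+\eta_js_0s_j+K\zeta_js_js_{j'}).
$$

For $z=\pm1$, put $s_j(z)=\operatorname{sign}(\xi_j+z\eta_j)$ and $h(z)=\sum_j\eta_js_j(z)$. The law of large numbers gives, for both values of $z$,

$$
zh(z)/k\to E\{\eta_1\operatorname{sign}(\xi_1+\eta_1)\}=\pi^{-1/2}\quad\text{in probability}. \tag{A.4}
$$

In the classical ground state, $s_0=z^*$ maximizes $\sum_j|\xi_j+z\eta_j|$, the neighbors take the values $s^*=s(z^*)$, and all partner edges are satisfied.

*Step 1.* Fix $k$ and $\Gamma>0$. The matrix $\mathbf H+\Gamma\mathbf H_X$ has a unique normalized positive ground state $\phi_K$ by the Perron–Frobenius theorem. As $T\to0$, the quantum sampler converges to a measurement of $\phi_K$. Up to an additive constant, the matrix equals $\mathbf H_0+K\mathbf V$, where $\mathbf H_0$ does not depend on $K$ and

$$
\mathbf V=\sum_j\big(|\zeta_j|-\zeta_j\boldsymbol\sigma_j^z\boldsymbol\sigma_{j'}^z\big)\ge0.
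$$

Let $\lambda_0$ be the least eigenvalue of the compression of $\mathbf H_0$ to $\ker\mathbf V$. The variational principle gives $\langle\phi_K|\mathbf H_0+K\mathbf V|\phi_K\rangle\le\lambda_0$. Hence every limit point of $\phi_K$ as $K\to\infty$ lies in $\ker\mathbf V$ and is a ground state of the compression.

Flipping one member of a pair $\{j,j'\}$ maps $\ker\mathbf V$ into its orthogonal complement. The compression is therefore block diagonal in $s\in\{-1,1\}^k$, with blocks

$$
-\xi\cdot s-(\eta\cdot s)\boldsymbol\sigma_0^z-\Gamma\boldsymbol\sigma_0^x.
$$

The lowest block is indexed by the maximizer $s^\Gamma$ of

$$
\xi\cdot s+\sqrt{\Gamma^2+(\eta\cdot s)^2}=\max_{|x|\le1}\Big\{\xi\cdot s+x\,\eta\cdot s+\Gamma\sqrt{1-x^2}\Big\}. \tag{A.5}
$$

For each $\Gamma\ge0$, conditioning on $\eta$ shows that $s^\Gamma$ is almost surely unique, and $s^0=s^*$. Diagonalizing the lowest block, we find that as $T\to0$ and then $K\to\infty$, the success probability converges almost surely to

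$$
I\{s^\Gamma=s^*\}\,\frac{1+z^*x^*}2,\qquad x^*=\frac{h(z^*)}{\sqrt{\Gamma^2+h(z^*)^2}}. \tag{A.6}
$$

*Step 2.* The function $\tilde r_k(\Gamma)=P(s^\Gamma=s^*)$ is continuous by almost sure uniqueness, and $\tilde r_k(0)=1$. We show that $\tilde r_k(k^{3/4})\to0$.

At $\Gamma=k^{3/4}$, (A.4) gives $1-z^*x^*=(\pi/2+o_P(1))k^{-1/2}$. Thus $0<z^*x^*\le1-k^{-1/2}$ with probability tending to one. For fixed $z$, the events

$$
z\eta_j>0,\qquad -z\eta_j<\xi_j<-(1-k^{-1/2})z\eta_j
$$

are independent over $j$, and each has probability at least a positive constant times $k^{-1/2}$. With probability tending to one, such an index exists for each of the two values of $z$. The index for $z^*$ satisfies $s_j^*=1$ and $\xi_j+x^*\eta_j<0$. Flipping $s_j^*$ while keeping $x=x^*$ increases (A.5), so $s^\Gamma\ne s^*$.

*Step 3.* For large $k$, choose $\Gamma_k\in(0,k^{3/4})$ with $\tilde r_k(\Gamma_k)=r$. By (A.4), $z^*x^*\to1$ in probability, so (A.6) converges in distribution to Bernoulli$(r)$. Choose $K_k$ large and then $T_k$ small, so that the success probability is within $1/k$ of (A.6) with probability at least $1-1/k$. This proves the quantum statement.

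For fixed parameters and couplings, the SQA probabilities converge to the quantum probabilities as $\tau\to\infty$, by the Lie–Trotter product formula. Taking $\tau_k$ sufficiently large proves the SQA statement.

**Part (c).** Use the notation of (b) with the partners removed. The sampled center $z$ has log odds $\Lambda_k$ of being $+1$, and $z^*=\operatorname{sign}M_k$, where

$$
\Lambda_k=\sum_j\log\frac{\cosh(\xi_j+\eta_j)}{\cosh(\xi_j-\eta_j)},\qquad
M_k=\sum_j\big(|\xi_j+\eta_j|-|\xi_j-\eta_j|\big).
$$

The sweep sets the leaves to $s(z)$ and then keeps the center unchanged if $zh(z)>0$. By (A.4), this inequality holds for both values of $z$ with probability tending to one. On that event, the success probability is $1/(1+e^{-z^*\Lambda_k})$.

The summands of $\Lambda_k$ and $M_k$ are centered and square integrable, have the same sign, and are not proportional. Their correlation $\rho$ therefore lies in $(0,1)$. The bivariate central limit theorem gives $|\Lambda_k|\to\infty$ in probability and

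$$
P(z^*\Lambda_k>0)\to r_0=\frac12+\frac{\arcsin\rho}\pi.
$$

This proves (c). ∎

### A.6 Proof of Theorem 5

Put $\lambda=e^{-2/T}$. A configuration has weight proportional to $\lambda$ raised to its number of violated edges. Fix $k\ge1$ and $u\in(0,1)$, and set $\vartheta=u/(1-u)$. Join two terminals by $2k+1$ internally disjoint paths. Of these, $k+1$ are *long*, with length $\lceil\lambda^{-2/3}\rceil$, and $k$ are *short*, with length $\lceil\vartheta^{1/k}\lambda^{(k+1)/(3k)-1}\rceil$.

Let $\varepsilon_i$ be $\lambda$ times the length of path $i$. Write $\varepsilon$ and $\varepsilon'$ for its values on long and short paths. As $\lambda\to0$,

$$
\varepsilon\to0,\qquad\varepsilon'/\varepsilon\to0,\qquad(\varepsilon')^k/\varepsilon^{k+1}\to\vartheta.
$$

Fix the terminal spins. Call a path *frustrated* if the product of its couplings differs from the product of the terminal spins. The configurations of its interior spins correspond bijectively to the odd sets of violated edges if it is frustrated, and to the even sets otherwise. For path $i$, of length $l$, the total weights in the two cases are

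$$
\frac{(1+\lambda)^l-(1-\lambda)^l}2=\varepsilon_i(1+o(1)),\qquad
\frac{(1+\lambda)^l+(1-\lambda)^l}2=1+o(1).
$$

The two possible terminal products give complementary sets of frustrated paths. Let $W$ be the one with at most $k$ elements. The ground states violate exactly one edge on each path in $W$ and no other edge. Hence

$$
p=\frac{1+o(1)}{1+1/O_W},\qquad
O_W=\frac{\prod_{i\in W}\varepsilon_i}{\prod_{i\notin W}\varepsilon_i}
=\frac{(\prod_{i\in W}\varepsilon_i)^2}{(\varepsilon')^k\varepsilon^{k+1}}.
$$

If $W$ is the set of short paths, then $O_W\to\vartheta$ and $p\to u$. The coupling products of the paths are independent uniform signs, so this event has probability $2/2^{2k+1}=4^{-k}$. For every other $W$, we have $\prod_{i\in W}\varepsilon_i\ge(\varepsilon')^{k-1}\varepsilon$ when $\lambda$ is small, so $O_W\to\infty$ and $p\to1$.

Now join finitely many such graphs in a chain, with consecutive graphs sharing one terminal, and use the same $\lambda$ throughout. The resulting graph is planar. The Boltzmann distribution of the edge products factorizes over the pieces, so $p$ is the product of their independent success probabilities. The attainable limits thus include the law of $\exp(-\sum_jx_jB_j)$, for any finite collection of $x_j>0$ and independent $B_j\sim\mathrm{Bernoulli}(4^{-k_j})$.

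The set of attainable limits is weakly closed. Taking $\lfloor c_j4^k\rfloor$ copies of the $j$th piece and letting $k\to\infty$ replaces the $B_j$ by independent Poisson variables with arbitrary means $c_j$. A single term with $c_1=\log(1/r)$ and $x_1\to\infty$ gives Bernoulli$(r)$.

Finally, if $Y\sim\mathrm{Beta}(a_1,a_2)$, then for $t\ge0$,

$$
EY^t=\exp\Big\{-\int_0^\infty(1-e^{-tx})\,\frac{e^{-a_1x}(1-e^{-a_2x})}{x(1-e^{-x})}\,dx\Big\}.
$$

Indeed, both sides equal one at $t=0$, and both have logarithmic derivative $\psi(a_1+t)-\psi(a_1+a_2+t)$. Truncating and discretizing the integral exhibits $-\log Y$ as a weak limit of finite positive combinations of independent Poisson variables. Hence the law of $Y$ is attainable. ∎
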